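# On the Characterization of Optimal Perturbations in Multi-armed Bandit Problems with Importance Weighted Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Tewari asked whether some perturbation makes Follow The Perturbed Leader minimax optimal in adversarial bandits, and conjectured that it would have to be of Fréchet-type. Their algorithm importance weights rewards, whereas the known positive answers importance weight losses. We solve the problem for rewards. The tail of every optimal perturbation must decay, at every scale, no faster than $x^{-2}$ and at least as fast as $x^{-\beta}$ for some $\beta>1$. Under mild regularity, this condition is also sufficient. An optimal perturbation that has an extreme value type is therefore of Fréchet-type with index in $(1,2]$, and no perturbation with finite variance is optimal. We determine the regret of the usual finite mean perturbations up to constant factors. We also give one anytime algorithm with adversarial regret $O(\sqrt{KG^\star})$, where $G^\star$ is the total reward of the best arm, whose stochastic regret has the Lai–Robbins order even for very small mean rewards.

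## 1 Introduction

Follow The Perturbed Leader (FTPL) adds noise to the score of each action and plays the action with the best noisy score. The method goes back to Hannan [7] and Kalai and Vempala [10], and Abernethy et al. [1] placed it next to regularization as a way of smoothing a potential. For adversarial bandits with $K$ arms and $T$ rounds, Abernethy et al. [2] obtained regret $O(\sqrt{KT\log K})$ from several perturbations with bounded hazard rate. Regularization attains the minimax rate $\sqrt{KT}$ [3]. Kim and Tewari [11] asked whether a perturbation can do the same. Guided by extreme value theory, they conjectured that only a Fréchet-type perturbation could.

Honda et al. [8] proved that the Fréchet distribution with shape 2 is minimax optimal and has logarithmic stochastic regret. Lee et al. [14] extended minimax optimality to a class of Fréchet-type distributions of any index above one, and left necessary conditions as future work. Later papers allow a lighter left tail [15] and adaptive learning rates [16].

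All of these bandit guarantees for FTPL apply inverse probability weighting to *losses*. The algorithm for which Kim and Tewari state their problem applies it to *rewards*. The difference may look like a sign convention, but the two algorithms behave differently. With losses, a neglected arm recovers whenever the other arms do badly. With rewards, it recovers only when it is played, and a single play can inflate its estimate enormously. This is why reward based algorithms traditionally mix in uniform exploration [3, 4]. Reward estimates also have an advantage: a round that pays nothing adds no noise, which matters when rewards are rare. A different asymmetry between gains and losses was studied by Kwon and Perchet [12].

This paper makes two contributions. First, we settle the open problem and the conjecture for the algorithm as posed. We give a condition on the tail that is necessary for *every* atomless perturbation and sufficient for every regular one. For the usual finite mean perturbations, the regret under the best tuning has order
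$$\sqrt{KT}+T\,\frac{u(K)}{u(T)},$$
where $u(n)$ is the typical size of the maximum of $n$ perturbations. Thus block maxima matter at block size $T$ as well as $K$. Gumbel and Gaussian noise are nearly optimal with losses [2, 17], but have nearly linear regret with rewards.

Second, we show what is gained by using reward estimates. Scaling the noise by the square root of the reward collected so far gives regret $O(\sqrt{KG^\star})$, with no forced exploration and no knowledge of $T$ or $G^\star$. For tail index 2, the same algorithm has stochastic regret $O(\sum_j\mu_1\log T/\Delta_j)$ plus a term independent of $T$, where $\mu_1$ is the best mean. The leading term improves on that of [8, 14] by the factor $\mu_1$.

Among regularized algorithms, Audibert and Bubeck [3] obtain the first guarantee using forced exploration and a known bound on $G^\star$. Ito et al. [9] obtain variance dependent stochastic bounds at the cost of a factor $\sqrt{\log T}$ in the adversarial bound. Zhang [19] treats the opposite regime of small losses. We know of no earlier algorithm with both of our guarantees.

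## 2 Problem Setup

In round $t$ the learner selects $A_t\in[K]$, where $K\ge2$, and observes only the coordinate $X_t=g_{t,A_t}$ of a reward vector $\mathbf g_t\in[0,1]^K$. Let $V_t=\sum_{s\le t}X_s$.

In the adversarial setting the reward vectors are fixed in advance, and the regret is
$$\mathrm R(T)=G^\star-\mathrm E[V_T],\qquad G^\star=\max_i\sum_{t=1}^Tg_{t,i}.$$
For $T\ge K$, every algorithm has $\mathrm R(T)\ge\sqrt{KT}/20$ on some sequence [4].

In the stochastic setting the reward vectors are i.i.d. with means $\mu_1>\max_{j\neq1}\mu_j$. We write $\Delta_j=\mu_1-\mu_j$ and $\Delta=\min_{j\ne1}\Delta_j$. The pseudo regret is $\mathrm R'(T)=T\mu_1-\mathrm E[V_T]$.

A *perturbation* is a distribution $\mathcal D$ on $\mathbb R$ with a continuous distribution function $F$, so that ties have probability zero. Let $Z,Z_1,Z_2,\dots$ be i.i.d. from $\mathcal D$, and put
$$\bar F=1-F,\qquad M_K=\max_{i\le K}Z_i,\qquad u(s)=\inf\{x:\bar F(x)\le 1/(4s)\}\quad(s\ge1).$$
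Then $\bar F(u(s))=1/(4s)$. Location and scale will not matter, so we normalize $F(0)=1/2$ and $u(1)=1$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\mathcal D$ and may change from line to line. The symbol $\asymp$ means equality up to such constants.

## 3 Adversarial Bandits

In this section we state the open problem and characterize its solutions. We then quantify how the other perturbations fail.

### 3.1 FTPL via Reward Estimates and the Open Problem

The following is the Gradient-Based Prediction Algorithm with stochastic smoothing from [11], except that the scale may vary over time.

> **Algorithm 1: FTPL via reward estimates.** Set $\hat{\mathbf G}_0=\mathbf 0$. For $t=1,2,\dots$:
>
> 1. Let $p_{t,i}=\mathrm P_Z\big(i=\arg\max_j\{\hat G_{t-1,j}+\eta_tZ_j\}\big)$.
> 2. Draw $A_t\sim\mathbf p_t$ and observe $X_t$.
> 3. Set $\hat{\mathbf G}_t=\hat{\mathbf G}_{t-1}+(X_t/p_{t,A_t})\,\mathbf e_{A_t}$.

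Let $\mathrm R_{\mathcal D}(K,T)$ be the infimum of the worst-case regret over all deterministic sequences $\eta_1,\dots,\eta_T>0$. These sequences may depend on $K$ and $T$ and need not be monotone. We call $\mathcal D$ *minimax optimal* if $\mathrm R_{\mathcal D}(K,T)\le C\sqrt{KT}$ for all $T\ge K\ge2$. The open problem of [11] asks whether such a $\mathcal D$ exists.

### 3.2 Characterization of Optimal Perturbations

**Definition 1 (Polynomial tail).** For $\gamma>1$, a perturbation is *$\gamma$-polynomial* if $\bar F>0$ everywhere and there are $\beta>1$ and $c,C,x_0>0$ such that
$$c\,\lambda^{-\gamma}\le\frac{\bar F(\lambda x)}{\bar F(x)}\le C\,\lambda^{-\beta}\qquad\text{for all }\lambda\ge1,\ x\ge x_0.\tag{1}$$

By monotonicity of $\bar F$, we may take $x_0=1$ after changing the constants. The property does not depend on location or scale.

**Definition 2 (Regular).** A perturbation is *regular* if it has a bounded density $f$ that is nonincreasing on some half-line $[x_1,\infty)$, and $F(-x)\le C\bar F(x)$ for all $x\ge0$.

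The last requirement says that the left tail is no heavier than the right tail. In particular, symmetric distributions are allowed.

**Theorem 1 (Characterization, Proof in Appendices A.2 and A.4).**

1. *Every minimax optimal perturbation is 2-polynomial.*
2. *Every regular 2-polynomial perturbation is minimax optimal, with a scale that is constant in time.*

**Corollary 2 (The Fréchet-type conjecture, Proof in Appendix B).**

1. *If a minimax optimal perturbation lies in the domain of attraction of an extreme value distribution, then it is of Fréchet-type with index $\alpha\in(1,2]$.*
2. *A regular Fréchet-type perturbation with index $\alpha\in(1,2)$ is minimax optimal. For $\alpha=2$, it is minimax optimal if and only if $y^2\bar F(y)\ge c\,x^2\bar F(x)$ for all $y\ge x\ge1$.*
3. *Some minimax optimal perturbations lie in no domain of attraction.*

The conjecture therefore holds among perturbations that have a type. In general, condition (1) with $\gamma=2$ is what replaces it.

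### 3.3 Barrier Against Light Tails: Block Maxima at the Horizon

Suppose that an arm falls behind by order $T$ and then becomes the best arm. The learner notices only if it still plays this arm with probability about $1/T$. This requires $\eta\,u(T)\gtrsim T$. Noise of that scale costs about $\eta\,u(K)$ on an easy instance.

To state the resulting bound for an arbitrary perturbation, define
$$\rho_K(x)=\min\{1,\ K\bar F(x)+F(-x)\},\qquad x\ge0 .$$

**Theorem 3 (Regret lower bound, Proof in Appendix A.1).** *Let $\mathcal D$ be any perturbation, let $T\ge512K$, and put $r=\min\{2,K-1\}$. If $y>0$ satisfies*
$$\bar F(y)+\frac{F(-y)^r}{K-r}\le\frac1{8T},\tag{2}$$
*then*
$$\mathrm R_{\mathcal D}(K,T)\ge\frac{T}{2400\,y}\int_0^y\rho_K(x)\,dx .$$

**Failure of Finite Variance.** Suppose $\mathrm E[Z^2]<\infty$. For every $\epsilon>0$, the value $y=\epsilon\sqrt T$ satisfies (2) when $T$ is large. Since $\rho_K\ge1/2$ on $[0,1]$, we get $\mathrm R_{\mathcal D}(K,T)/\sqrt T\to\infty$ for each fixed $K$. Choosing a different finite variance perturbation for each $K$ therefore does not help. If $Z$ is bounded, a constant $y$ satisfies (2) and the regret is linear.

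**Theorem 4 (Exact order of the regret, Proof in Appendix A.4).** *Let $\mathcal D$ be regular. Suppose that it is $\gamma$-polynomial for some $\gamma$, or that $u(s)\asymp(\log(es))^a$ for some $a>0$. Then for all $T\ge K\ge2$,*
$$\mathrm R_{\mathcal D}(K,T)\asymp\sqrt{KT}+T\,\frac{u(K)}{u(T)},$$
*and a constant scale attains this order.*

**Table 1.** Regret of Algorithm 1 under the best tuning.

| Distribution | Type | Order of $\mathrm R_{\mathcal D}(K,T)$ |
|---|---|---|
| Uniform | Weibull | $T$ |
| Gaussian | Gumbel | $T\sqrt{\log K/\log T}$ |
| Gumbel, Gamma with shape $\ge1$ | Gumbel | $T\log K/\log T$ |
| Weibull($\alpha\le1$), modified as in [11] | Gumbel | $T(\log K/\log T)^{1/\alpha}$ |
| Fréchet, Pareto, Student with index $\alpha>2$ | Fréchet | $K^{1/\alpha}T^{1-1/\alpha}$ |
| The same with $1<\alpha\le2$ | Fréchet | $\sqrt{KT}$ |
| Symmetric stable with $1<\alpha<2$ | Fréchet | $\sqrt{KT}$ |
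| Any distribution with index $\alpha\le1$ | Fréchet | not $O(\sqrt{KT})$ |

The hazard rate bound of [2] was proved for nonpositive payoffs, and it is quoted in [11] for rewards in $[0,1]$. Table 1 shows that it does not survive this change of sign.

**Viewpoint of a Trimmed Potential.** The usual analysis bounds the curvature of the expected perturbed maximum along each update. With rewards, one update can raise the probability of an arm by a large factor, so the curvature at the starting point is not enough. We show that this effect is confined to the lowest $O(\sqrt{K/T})$ fraction of outcomes of the perturbed maximum. Our analysis discards that fraction from the potential, while the algorithm is unchanged. The result is an inequality that holds on every sample path.

### 3.4 Adapting to the Total Reward

The pathwise inequality lets us measure time by the reward collected. For a constant $B$, consider
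$$\eta_t=\frac{B\sqrt{KS_t}}{u(K)},\qquad S_t=B^4K+V_{t-1}.\tag{3}$$

**Theorem 5 (Small rewards, Proof in Appendix A.4).** *Let $\mathcal D$ be regular and 2-polynomial, and let $B$ be a sufficiently large constant depending only on $\mathcal D$. For every horizon and every reward sequence, Algorithm 1 with (3) satisfies*
$$\mathrm R(T)\le C\sqrt{KG^\star}.$$

For $G^\star\ge K$ this order is optimal, as one sees by padding the instances of [4] with rounds that pay nothing.

## 4 Stochastic Bandits

Kim and Tewari use different algorithms in the two settings. Index 2, the lightest tail allowed by Theorem 1, lets a single algorithm serve both.

**Theorem 6 (FTPL via tail index 2, Proof in Appendix A.5).** *Let $\mathcal D$ be regular and bounded below, with $\bar F(x)\asymp x^{-2}$ for $x\ge1$. The algorithm of Theorem 5 satisfies*
$$\mathrm R'(T)\le C\sum_{j\ne1}\frac{\mu_1\log(1+\mu_1T)}{\Delta_j}+C\,\frac{K^2\mu_1}{\Delta}.$$

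The Fréchet and Pareto distributions with shape 2 satisfy the assumptions.

For Bernoulli rewards, every uniformly efficient algorithm has $\liminf_T\mathrm R'(T)/\log T\ge\sum_{j\neq1}\Delta_j/\mathrm{kl}(\mu_j,\mu_1)$ [13]. If $\mu_1\le1/2$, then $\mathrm{kl}(\mu_j,\mu_1)\le2\Delta_j^2/\mu_1$. The leading term of Theorem 6 is thus optimal up to a constant that stays bounded as the means tend to zero.

## 5 Conclusion

With importance weighted rewards, the perturbation must provide exploration as well as stability. Together these requirements confine its tail index to $(1,2]$. In that range FTPL is minimax optimal and adapts to small rewards without forced exploration.

Our lower bounds hold for arbitrary atomless perturbations, but our upper bounds assume regularity, and we do not know how far that assumption can be weakened. As in [11], the algorithm uses the exact probability $p_{t,A_t}$. This is a one-dimensional integral, needed only when $X_t>0$. We have not analyzed its replacement by geometric resampling.

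## References

[1] J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.

[2] J. Abernethy, C. Lee, A. Tewari. Fighting bandits with a new kind of smoothness. NeurIPS, 2015.

[3] J.-Y. Audibert, S. Bubeck. Regret bounds and minimax policies under partial monitoring. JMLR, 2010.

[4] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[5] N. Bingham, C. Goldie, J. Teugels. *Regular Variation.* Cambridge University Press, 1987.

[6] P. Embrechts, C. Klüppelberg, T. Mikosch. *Modelling Extremal Events.* Springer, 1997.

[7] J. Hannan. Approximation to Bayes risk in repeated play. Contributions to the Theory of Games, 1957.

[8] J. Honda, S. Ito, T. Tsuchiya. Follow-the-Perturbed-Leader achieves best-of-both-worlds for bandit problems. ALT, 2023.

[9] S. Ito, T. Tsuchiya, J. Honda. Adversarially robust multi-armed bandit algorithm with variance-dependent regret bounds. COLT, 2022.

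[10] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.

[11] B. Kim, A. Tewari. On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems. NeurIPS, 2019.

[12] J. Kwon, V. Perchet. Gains and losses are fundamentally different in regret minimization: the sparse case. JMLR, 2016.

[13] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Adv. Appl. Math., 1985.

[14] J. Lee, J. Honda, S. Ito, M. Oh. Follow-the-Perturbed-Leader with Fréchet-type tail distributions: optimality in adversarial bandits and best-of-both-worlds. COLT, 2024.

[15] J. Lee, J. Honda, S. Ito, M. Oh. Revisiting Follow-the-Perturbed-Leader with unbounded perturbations in bandit problems. arXiv:2508.18604, 2025.

[16] J. Lee, J. Honda, S. Ito, C. Kim. Adaptive learning rates with surrogate probability for Follow-the-Perturbed-Leader. arXiv:2606.06043, 2026.

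[17] Z. Li, A. Tewari. Beyond the hazard rate: more perturbation algorithms for adversarial multi-armed bandits. JMLR, 2018.

[18] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. Journal of Risk, 2000.

[19] M. Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.

[20] J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

## Appendix A: Proofs

A *leader* is an arm with the largest estimate, and we write $L_t=\max_i\hat G_{t,i}$. Exchanging two perturbations shows that an arm with a weakly larger estimate has a weakly larger probability. Hence a leader has probability at least $1/K$, and an arm that trails has probability at most $1/2$.

The increment of $\hat G_i$ has conditional mean at most $g_{t,i}$, with equality if $p_{t,i}>0$.

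### A.1 Proof of Theorem 3

A round in which all rewards are zero changes neither the estimates nor the regret. Given a deterministic schedule, the adversary can therefore select a set of *active* rounds and pay nothing in the others. To *reward* a set of arms means to give them reward 1 and all other arms reward 0.

**Lemma 7.** *For every perturbation and every deterministic schedule, the following hold.*

*(a) Suppose arm $i$ trails the leader by $d$, and it alone is rewarded in the next $n$ active rounds. The conditional expected number of these rounds in which it is not played is at least $\min\{d,n\}/4$.*

*(b) Suppose a fixed nonempty set of arms is rewarded in the first $n$ active rounds. The largest estimate $L$ after these rounds satisfies $\mathrm E(n-L)_+^2\le Kn$.*

*(c) If $n$ rounds have $\eta_t\ge\eta$, then some reward sequence has regret at least $\frac\eta{32}\int_0^{2n/\eta}\rho_K$.*

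*Proof.* (a) Let $b=\min\{d,n\}$, which we may assume positive. After $s<b$ of these rounds, Markov's inequality shows that arm $i$ still trails with probability at least $1-s/b$. The expected number in question is at least $\frac12\sum_{0\le s<b}(1-s/b)\ge b/4$.

(b) In each round some rewarded arm $\ell$ is a leader. The largest estimate grows by at least $\mathrm I\{A_t=\ell\}/p_{t,\ell}$. This variable has conditional mean 1 and conditional variance at most $K$. Thus $L-n$ dominates a centered martingale with variance at most $Kn$.

(c) Make these $n$ rounds active and reward arm 1. After $s$ of them, $\hat G_1\le2s$ with probability at least $1/2$. On this event, with $x=2s/\eta$, the next active round has
$$1-p_{t,1}\ge\tfrac12\max\{1-F(x)^{K-1},\,F(-x)\}\ge\rho_K(x)/8 .$$
Here we used $1-F(x)^{K-1}\ge1-e^{-K\bar F(x)/2}\ge\frac13\min\{1,K\bar F(x)\}$. The regret is therefore at least $\frac1{16}\sum_{s=0}^{n-1}\rho_K(2s/\eta)$. The claim follows because $\rho_K$ is nonincreasing. ∎

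*Proof of Theorem 3.* Let $m=\lfloor T/8\rfloor\ge64K$ and $\eta=m/(8y)$. Since $m\ge T/9$, it suffices to force regret $\frac m{256y}\int_0^y\rho_K$. This quantity is at most $m/256$.

If $4m$ rounds have $\eta_t\ge\eta$, Lemma 7(c) gives the claim. Otherwise choose $4m$ active rounds with $\eta_t<\eta$, and reward arms $1,\dots,r$ in the first $m$ of them.

Suppose that some arm $i\le r$ now trails by at least $m/4$ with probability at least $1/16$. Reward it alone in the remaining active rounds. It earns 1 in every active round, so Lemma 7(a) gives regret at least $m/256$.

Suppose there is no such arm. Lemma 7(b) gives $\mathrm P(L<m/2)\le4K/m\le1/16$. With probability at least $13/16$, arms $1,\dots,r$ therefore all have estimates at least $m/4=2\eta y$.

Reward arm $K$ alone in the remaining $3m$ active rounds. The estimates stay fixed until it is played. On the event above, it can be selected only if $Z_K\ge y$, or if $Z_1,\dots,Z_r\le-y$ and $Z_K$ is the largest of $Z_{r+1},\dots,Z_K$. By (2), this has probability at most $1/(8T)$ per round. Hence arm $K$ is played in this phase with probability at most $3/16+3m/(8T)\le1/4$. The regret is at least $3m-m-3m/4\ge m$. ∎

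### A.2 Proof of Theorem 1, Part 1

Fix $C_0$ such that, for all $T\ge K\ge2$, some schedule has worst-case regret at most $C_0\sqrt{KT}$. The next lemma excludes tails that are too heavy. Such tails call for a small scale, and at a small scale the estimates of identical arms drift too far apart.

**Lemma 8.** *If $Z$ is unbounded, there are $\epsilon\in(0,1)$ and $C_1$ such that, for all $K\ge2$ and $x>0$,*
$$\rho_K(x)\le\epsilon\quad\Longrightarrow\quad\int_0^\infty\rho_K\le C_1x .$$

*Proof.* Since $Z$ is unbounded, all probabilities are positive and the estimates are unbiased. Put $\Gamma=32C_0+4$ and $\epsilon=1/(600\Gamma^2)$. Fix $K$ and $x$ with $\rho_K(x)\le\epsilon$. For a large integer $n$, let
$$T=4n,\qquad\delta=\epsilon\sqrt{Kn},\qquad b=4\Gamma\sqrt{Kn},\qquad\eta=\delta/(2x).$$
Take a schedule with worst-case regret at most $2C_0\sqrt{Kn}$. We claim that fewer than $2n$ rounds have $\eta_t\le\eta$.

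Suppose otherwise. Make $2n$ such rounds active, and index time by active rounds. Reward all arms in the first $n$ of them, and only arm 1 in the rest. During the first phase the arms are exchangeable, and $D_t=\hat G_{t,1}-\hat G_{t,2}$ is a martingale.

*The two estimates stay close.* Lemma 7(a) gives $\mathrm E\min\{L_n-\hat G_{n,1},n\}\le8C_0\sqrt{Kn}$. The estimate $\hat G_{n,1}$ is nonnegative and has mean $n$. Using Lemma 7(b),
$$\mathrm E|D_n|\le4\,\mathrm E(n-\hat G_{n,1})_+\le4\,\mathrm E\min\{L_n-\hat G_{n,1},n\}+4\,\mathrm E(n-L_n)_+\le\Gamma\sqrt{Kn}.\tag{4}$$

*An occupation bound.* For $a>0$, define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''=\mathrm I_{[-2a,2a]}$. It is convex and satisfies $\phi(z)\le2a|z|$. For $|z|\le a$ and any $J$,
$$\phi(z+J)-\phi(z)-\phi'(z)J\ge\tfrac12|J|\min\{|J|,a\}.$$
Let $q_t=\min\{p_{t,1},p_{t,2}\}$. With conditional probability at least $q_t$, the martingale jumps by $1/q_t$ in absolute value. Summing the expected increments of $\phi(D_t)$ gives
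$$\sum_{t=1}^n\mathrm E\big[\mathrm I\{|D_{t-1}|\le a\}\min\{1/q_t,a\}\big]\le4a\,\mathrm E|D_n|.\tag{5}$$

*The contradiction.* An arm that trails by at least $\delta$ wins only if its perturbation is at least $x$, or that of a fixed leader is at most $-x$. Such arms have total probability at most $\rho_K(x)\le\epsilon$. Exchangeability, Markov's inequality and (4) now give
$$\mathrm P\Big(q_t>\frac8K\Big)\le\frac18,\qquad\mathrm P\Big(|D_{t-1}|>\delta,\ q_t>\frac{16\epsilon}K\Big)\le\frac18,\qquad\mathrm P(|D_{t-1}|>b)\le\frac14 .$$
In each round, therefore, one of the events
$$\{|D_{t-1}|\le\delta,\ q_t\le8/K\},\qquad\{|D_{t-1}|\le b,\ q_t\le16\epsilon/K\}$$
occurs with probability at least $1/2$. For large $n$ we have $\delta\ge K/8$ and $b\ge K/(16\epsilon)$. Applying (5) with $a=\delta$ and with $a=b$ yields
$$\frac n2\le\frac{32\delta+64\epsilon b}{K}\,\mathrm E|D_n|\le288\,\epsilon\,\Gamma^2n<\frac n2 .$$
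This proves the claim.

At least $2n$ rounds thus have $\eta_t>\eta$, and Lemma 7(c) gives
$$2C_0\sqrt{Kn}\ge\frac{\epsilon\sqrt{Kn}}{64x}\int_0^{4n/\eta}\rho_K .$$
Letting $n\to\infty$ proves the lemma with $C_1=128C_0/\epsilon$. ∎

*Proof of Theorem 1, part 1.* First, $\mathrm E|Z|<\infty$. This is trivial if $Z$ is bounded. Otherwise it follows from Lemma 8 with $K=2$ and large $x$. In particular, $zF(-z)\to0$ as $z\to\infty$.

*The lower bound in (1).* Take $\lambda\ge1$ and $x\ge1$ with $\bar F(x)>0$. Put
$$Q=\max\{512,(2401C_0)^2\},\qquad K=\lceil1/\bar F(x)\rceil\ge4,\qquad T=K\lceil Q\lambda^2\rceil,\qquad y=\lambda x .$$
We have $\rho_K=1$ on $[0,x]$. If (2) held, Theorem 3 would give regret at least $T/(2400\lambda)>C_0\sqrt{KT}$. So (2) fails. Since $1/(K-2)\le2\bar F(x)$ and $T\le4Q\lambda^2/\bar F(x)$, it follows that
$$\lambda^2\,\frac{\bar F(\lambda x)}{\bar F(x)}\ge\frac1{32Q}-2\big(\lambda xF(-\lambda x)\big)^2 .$$
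The right side is at least $1/(64Q)$ once $\lambda x$ exceeds a constant. Taking $x=1$ shows that $\bar F>0$ everywhere. Taking $x$ large gives the lower bound in (1) with $\gamma=2$, uniformly in $\lambda$.

*The upper bound in (1).* For large $x$, let $K=\lfloor\epsilon/(2\bar F(x))\rfloor\ge2$. Then $\rho_K(x)\le\epsilon$, and $\rho_K\ge K\bar F$ on $[x,\infty)$. Lemma 8 gives
$$I(x):=\int_x^\infty\bar F\le C_2\,x\bar F(x),\qquad C_2=4C_1/\epsilon .$$
Equivalently, $(\log I)'(x)\le-1/(C_2x)$. For $\lambda\ge1$ we obtain
$$\lambda x\,\bar F(2\lambda x)\le I(\lambda x)\le\lambda^{-1/C_2}I(x)\le C_2\lambda^{-1/C_2}\,x\bar F(x).$$
This gives the upper bound in (1) with $\beta=1+1/C_2$. ∎

### A.3 A Pathwise Bound

Throughout this subsection, $\mathcal D$ is regular and $\gamma$-polynomial. Write $u_K=u(K)$. Condition (1) gives
$$\bar F(2x)\ge c\bar F(x)\quad(x\ge0),\qquad y\bar F(y)\le Cx\bar F(x)\quad(y\ge x\ge1).\tag{6}$$
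Applying (1) with $x=u(k)$ and $\lambda=u(s)/u(k)$ gives
$$c\,(s/k)^{1/\gamma}\le u(s)/u(k)\le C\,(s/k)^{1/\beta}\qquad(s\ge k\ge1).\tag{7}$$
We also have $\mathrm E|Z|<\infty$, $u_K\le CK$, and
$$W:=\sum_{k=1}^K\frac1{u(k)}\le\frac{CK}{u_K},\qquad\mathrm E(M_K)_+\le u_K+K\int_{u_K}^\infty\bar F\le Cu_K.\tag{8}$$

Let $\psi(y)=\bar F(y)/(1+y_+)$, a nonincreasing function. For large $y$, monotonicity of the density gives $f(y)\le(2/y)\bar F(y/2)$. Together with (6) and boundedness of $f$, this shows that $f\le C\psi$ everywhere. Moreover, $\psi(y-h)\le C\psi(y)$ for $0\le h\le\max\{1,y/2\}$. Hence
$$\bar F(y-h)\le\bar F(y)+Ch\,\psi(y)\qquad\text{for }0\le h\le\max\{1,y/2\}.\tag{9}$$

Fix estimates $\mathbf G$, a scale $\eta$ and an arm $i$. Put $\mathbf v=\mathbf G/\eta$ and
$$d=\max_jv_j-v_i,\qquad k=\#\{j:v_j\ge v_i\},\qquad Y=\max_{j\ne i}(v_j+Z_j)-v_i .$$
We call $d$ the gap of the arm and $k$ its rank. Let $H$ be the distribution function of $Y$. The probability of the arm is $p=\mathrm E\bar F(Y)$. Therefore
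$$p\ge\bar F(z)H(z)\ \text{ for all }z,\qquad\text{and in particular}\qquad p\ge\tfrac34\bar F(d+u_K).\tag{10}$$

Bounding stability by rank is an idea of Honda et al. [8], developed in [14, 15]. The following version needs no monotonicity of $f/F$ and allows the two tails to be equally heavy.

**Lemma 9.** $\mathrm E\psi(Y)\le Cp/u(k)$.

*Proof.* The case $k=1$ follows from $\psi\le\bar F$. Let $k\ge2$, $y\le u(k)$ and $z=d+u(k)$. Every factor of
$$\frac{H(y)}{H(z)}=\prod_{j\ne i}\frac{F(y-v_j+v_i)}{F(z-v_j+v_i)}$$
is at most 1. Keep only the $k-1$ factors with $v_j\ge v_i$. Their denominators have product at least $(1-\frac1{4k})^k\ge3/4$, and one of these arms is a leader. By (10),
$$H(y)\le\frac43\,p\,\frac{F(y-d)}{\bar F(d+u(k))}\,F(y)^{k-2}.$$

The fraction involving $d$ is at most $Ck$. Indeed, if $d\le2u(k)$, its denominator is at least $c/k$. If $d>2u(k)$, its numerator is at most $F(-d/2)\le C\bar F(2d)\le C\bar F(d+u(k))$.

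Let $y_j=u(2^j)$ for $0\le j\le J=\lfloor\log_2k\rfloor$. We have shown that
$$H(y_j)\le Cpk\,e^{-k/2^{j+2}}\le Cp\,4^j/k .$$
Splitting the range of $Y$ at these points and using (7),
$$\mathrm E\psi(Y)\le H(y_0)+\sum_{j=1}^J\psi(y_{j-1})H(y_j)+\frac p{y_J}\le\frac{Cp}{u(k)}\Big(1+\sum_{j=1}^J(2^j/k)^{1-1/\beta}\Big)\le\frac{Cp}{u(k)}.\qquad∎$$

For $\theta\in(0,1/2]$, define the trimmed potential
$$\Psi_{\eta,\theta}(\mathbf G)=\min_{\ell\in\mathbb R}\Big\{\ell+\frac1{1-\theta}\,\mathrm E\big(\max_j(G_j+\eta Z_j)-\ell\big)_+\Big\}.$$
This is the conditional value-at-risk of the perturbed maximum, written in the form of [18]. Differentiation shows that a minimizer satisfies $\mathrm P(\max_j(G_j+\eta Z_j)\le\ell)=\theta$. For $\eta'\ge\eta$ and $\theta'\le\theta$, the definition and (8) give
$$\Psi_{\eta,\theta}(\mathbf G)\ge\max_jG_j-C\eta,\qquad\Psi_{\eta,\theta}(\mathbf 0)\le C\eta u_K,\qquad\Psi_{\eta',\theta'}\le\Psi_{\eta,\theta}+C(\eta'-\eta)u_K.\tag{11}$$

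**Lemma 10.** *There is a constant $C_3$ with the following property. Suppose that $\theta=C_3K/(\eta u_K)\le1/2$, that $0\le s\le1/(\eta p)$, and that $s\le(d+u_K)/5$. Then*
$$\Psi_{\eta,\theta}(\mathbf G+\eta s\,\mathbf e_i)-\Psi_{\eta,\theta}(\mathbf G)\le(1+2\theta)\,\eta sp+\frac{Cs}{u(k)} .$$

*Proof.* Let $\ell$ be a minimizer at $\mathbf G$, and put $y_*=\ell/\eta-v_i$. Then $H(y_*)\ge\theta$. We first show that $s\le\max\{1,y_*/2\}$. For this it suffices to prove that $H(2s)<\theta$ whenever $s>1$.

If $1<s\le u_K$, then (10) and (6) give
$$H(2s)\le\frac p{\bar F(2s)}\le\frac1{\eta s\bar F(2s)}\le\frac{CK}{\eta u_K}.$$
If $s>u_K$, then $5s\le d+u_K$ implies $d>4s$. Considering only the leader, and using regularity, (6) and (10),
$$H(2s)\le F(-d/2)\le C\bar F(d+u_K)\le Cp\le\frac C\eta\le\frac{CK}{\eta u_K}.$$
Choose $C_3$ larger than both constants.

Now use the same $\ell$ at the new point, and put $Y'=\max\{Y,y_*\}$. The increase of the potential is at most
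$$\frac\eta{1-\theta}\,\mathrm E\big[\max\{Z_i+s,Y'\}-\max\{Z_i,Y'\}\big]=\frac\eta{1-\theta}\int_0^s\mathrm E\bar F(Y'-h)\,dh .$$
Inequality (9) applies because $s\le\max\{1,Y'/2\}$. Since $Y'\ge Y$, the integral is at most $sp+Cs^2\,\mathrm E\psi(Y)$. Lemma 9 and $\eta sp\le1$ finish the proof. ∎

The next lemma plays the role of the pathwise inequalities that Audibert and Bubeck [3] prove for their regularized forecaster.

**Lemma 11.** *There are constants $A\ge1$ and $C_4$ with the following property. Let $\eta_t$ and $S_t$ be positive and nondecreasing, and possibly dependent on the past. Suppose that in every round*
$$S_t\ge V_{t-1},\qquad\sqrt{KS_t}\le\eta_tu_K\le S_t/A,\qquad S_t\,\bar F(S_t/\eta_t)\ge A.\tag{12}$$
*Then on every sample path and for every $t$,*
$$L_t\le V_t+C_4\,\eta_tu_K .$$
*Moreover, the step $s_t=X_t/(\eta_tp_{t,A_t})$ is at most $(d+u_K)/5$, where $d$ is the gap of the arm played.*

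*Proof.* We argue by induction, assuming that $L_{\tau-1}\le2S_\tau$ for all $\tau\le t$. This holds for $t=1$.

Consider a round $\tau\le t$. By (12), $\theta_\tau:=C_3K/(\eta_\tau u_K)\le C_3/A$, which is at most $1/2$ for large $A$. Estimates are nonnegative, so $x:=d+u_K$ lies in $[1,3S_\tau/\eta_\tau]$. By (10), (6) and (12),
$$\frac{s_\tau}x\le\frac4{3\eta_\tau x\bar F(x)}\le\frac C{S_\tau\bar F(S_\tau/\eta_\tau)}\le\frac CA\le\frac15$$
for large $A$. Hence Lemma 10 applies, and $L_\tau\le L_{\tau-1}+\eta_\tau u_K\le3S_\tau$. Also $V_\tau\le2S_\tau$, since (12) implies $S_\tau\ge1$.

To sum the stability terms, define
$$N_\tau=\max_\pi\sum_{k=1}^K\frac{\hat G_{\tau,\pi(k)}}{u(k)},$$
where $\pi$ ranges over permutations. The decreasing order attains the maximum. Keeping that order fixed for one round shows that $N_\tau-N_{\tau-1}\ge\eta_\tau s_\tau/u(k)$ when the played arm has rank $k$. Lemma 10 and (11) therefore give
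$$L_t\le V_t+C\eta_tu_K+2\sum_{\tau\le t}\theta_\tau X_\tau+C\sum_{\tau\le t}\frac{N_\tau-N_{\tau-1}}{\eta_\tau}.$$

For a nondecreasing sequence with $a_0=0$, we have $\sum_{\tau\le t}(a_\tau-a_{\tau-1})/\sqrt{a_\tau}\le2\sqrt{a_t}$, where terms with zero numerator are omitted. Since $\theta_\tau\le C\sqrt{K/V_\tau}$, the first sum is at most $C\sqrt{KS_t}$.

For the second sum, $N_\tau\le3WS_\tau$ gives $1/\eta_\tau\le u_K\sqrt{3W/(KN_\tau)}$. By (8), this sum is at most $6u_KW\sqrt{S_t/K}\le C\sqrt{KS_t}$.

Thus $L_t\le V_t+C_4\eta_tu_K$, with $C_4$ independent of $A$. Taking $A\ge C_4$ gives $L_t\le V_t+S_t\le2S_{t+1}$, which closes the induction. ∎

### A.4 Proofs of Theorem 4, Theorem 1 (Part 2) and Theorem 5

Here the right tail is unbounded, so the estimates are unbiased and $\mathrm R(T)\le\mathrm E[L_T-V_T]$.

*Proof of Theorem 4, lower bound.* By regularity, $y=u(C'T)$ satisfies (2) for a suitable constant $C'\ge1$. In both cases of the theorem, $y\le Cu(T)$. Also $\int_0^y\rho_K\ge u_K/4$. Theorem 3 therefore gives regret at least $cTu_K/u(T)$ when $T\ge512K$. The bound $\sqrt{KT}/20$ of [4] supplies the other term and covers $T<512K$.

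*Upper bound for polynomial tails.* We may assume $T\ge4A$. Take
$$S_t=T,\qquad\eta_t=\eta=\max\Big\{\frac{\sqrt{KT}}{u_K},\ \frac T{u(T/(4A))}\Big\}.$$
If $\eta u_K>T/A$, then $\mathrm R(T)\le T\le A\eta u_K$. Otherwise (12) holds, and Lemma 11 gives $\mathrm R(T)\le C_4\eta u_K$. Finally, $u(T/(4A))\ge c\,u(T)$ by (7).

*Upper bound for logarithmic quantiles.* Here $\bar F(x)\le C\exp(-cx^{1/a})$ for $x\geq0$. Hence $\mathrm E|Z|<\infty$ and $\mathrm E(M_K)_+\le Cu_K$. The untrimmed potential
$$\Phi_\eta(\mathbf G)=\mathrm E\max_j(G_j+\eta Z_j)-\eta\,\mathrm EZ$$
satisfies
$$\max_jG_j\le\Phi_\eta(\mathbf G)\le\max_jG_j+C\eta u_K.\tag{13}$$
Its derivative in $G_i$ is the probability of arm $i$, which is Lipschitz in $G_i$ with constant $\|f\|_\infty/\eta$.

Put $n=T^{1/4}$, so that $u(n)\asymp u(T)$, and let $\kappa\le1/2$ be a small constant. If $u_K>\kappa u(n)$, the trivial bound $T$ suffices. Otherwise take $\eta=6T/u(n)$. As long as the largest estimate is at most $3T$, every arm has $d+u_K\le u(n)$. By (10), every probability is then at least $3/(16n)$. Taylor's theorem gives
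$$L_t\le V_t+C\eta u_K+CTn^2/\eta\le V_t+CT\frac{u_K}{u(n)}+C\sqrt T\,u(n).$$
Since $u(n)\ge1/\kappa$, a small $\kappa$ forces $T$ to be large. The right side is then at most $3T$, so the bound holds for all $t\le T$ by induction. Its last term is $O(T/u(T))$. ∎

*Proof of Theorem 1, part 2.* For $\gamma=2$, (7) gives $Tu_K/u(T)\le C\sqrt{KT}$. Apply Theorem 4. ∎

*Proof of Theorem 5.* For $B\ge A$, the choice (3) satisfies the first two conditions in (12). Also $S_t/\eta_t=\lambda u_K$, where $\lambda=\sqrt{S_t/K}/B\ge1$. By (1),
$$S_t\bar F(S_t/\eta_t)\ge\frac{cS_t}{4K\lambda^2}=\frac{cB^2}4,$$
which is at least $A$ for large $B$. Lemma 11 and Jensen's inequality give $\mathrm R(T)\le C\big(K+\sqrt{K\,\mathrm EV_T}\big)$.

If the regret is positive, then $\mathrm EV_T\le G^\star$, which proves the claim for $G^\star\ge K$. For $G^\star<K$, use $\mathrm R(T)\le G^\star\le\sqrt{KG^\star}$. ∎

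### A.5 Proof of Theorem 6

We use the self-bounding argument of Zimmert and Seldin [20], with rounds split into two kinds as in [8].

Let $Z\ge-z_0$ and $w=4u_K+2z_0$. We have $u_K\asymp\sqrt K$ and $\eta_t\asymp\sqrt{S_t}$. Put $S_*=C_5K^3(\mu_1/\Delta)^2$ for a large constant $C_5$. Let $\tau$ be the first round with $S_t\ge S_*$, or $T+1$ if there is none. Define
$$\xi_t=\Phi_{\eta_{t+1}}(\hat{\mathbf G}_t)-\Phi_{\eta_t}(\hat{\mathbf G}_{t-1})-X_t .$$
Inequality (13) holds here by (8). Lemma 11 and $S_\tau\le S_*+1$ give $\Phi_{\eta_\tau}(\hat{\mathbf G}_{\tau-1})-V_{\tau-1}\le C\sqrt{KS_*}$. Hence
$$\mathrm R'(T)=\mathrm E[\hat G_{T,1}-V_T]\le C\sqrt{KS_*}+\mathrm E\sum_{t=\tau}^T\xi_t.\tag{14}$$

Fix $t\ge\tau$. Let $d_j$ be the gap of arm $j$, and write $\mathrm E_t$ for expectation given the past. Call the round *separated* if $d_j>w$ for all $j\ne1$. In that case $p_{t,1}\ge1-K\bar F(w-z_0)\ge3/4$. Put $\Lambda_t=\sum_{j\ne1}1/d_j$ in a separated round, and $\Lambda_t=\sqrt K$ otherwise. We claim that
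$$\mathrm E_t\,\xi_t\le C\mu_1\Lambda_t/\sqrt{S_t},\tag{15}$$
with $C$ independent of $C_5$.

*Change of the estimates.* Suppose arm $i$ is played. If $d_i\le w$, then (10) gives $p_{t,i}\ge c/K$, so $s_t\le CK/\sqrt{S_*}\le1$. If $d_i>w$, then $Y\ge d_i-z_0\ge d_i/2$, and Lemma 11 gives $s_t\le d_i/4\le Y/2$. In both cases (9) applies, and
$$\Phi_{\eta_t}(\hat{\mathbf G}_t)-\Phi_{\eta_t}(\hat{\mathbf G}_{t-1})-X_t\le C\eta_ts_t^2\,\mathrm E\psi(Y)\le\frac{CX_t}{\eta_tp_{t,i}}\cdot\frac{\mathrm E\psi(Y)}{p_{t,i}}.\tag{16}$$
By Lemma 9, the last factor sums over all arms to at most $CW\le C\sqrt K$. When $d_i>w$, it is also at most $2/d_i$.

It remains to treat arm 1 in a separated round. After a step $h\geq0$, its probability is $\mathrm E\prod_{j\ne1}F(Z_1+h+d_j)$. Since $f\le C\psi$, this is Lipschitz in $h$ with constant $C\Lambda_t$. The left side of (16) is then at most $C\eta_ts_t^2\Lambda_t\le CX_t\Lambda_t/\eta_t$.

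In either kind of round, the left side of (16) therefore has conditional expectation at most $C\mu_1\Lambda_t/\eta_t$.

*Change of the scale.* Let $I$ maximize $\hat G_{t,j}+\eta_{t+1}Z_j$. Then
$$\Phi_{\eta_{t+1}}(\hat{\mathbf G}_t)-\Phi_{\eta_t}(\hat{\mathbf G}_t)\le(\eta_{t+1}-\eta_t)\,\mathrm E_Z[Z_I-Z_1],\qquad\eta_{t+1}-\eta_t\le\frac{CX_t}{\sqrt{S_t}}.$$
The expectation is always at most $C\sqrt K$. After a separated round, each arm $j\ne1$ still trails arm 1 by at least $\frac34\eta_td_j\ge\frac12\eta_{t+1}d_j$. In that case
$$\mathrm E_Z[Z_I-Z_1]\le\sum_{j\ne1}\mathrm E\big[(Z+z_0)\,\mathrm I\{Z+z_0\ge d_j/2\}\big]\le C\Lambda_t .$$
Since $\mathrm E_tX_t\le\mu_1$, this proves (15).

*Self-bounding.* Let $\bar\Delta_t=\sum_j\Delta_jp_{t,j}$, so that $\mathrm R'(T)=\mathrm E\sum_t\bar\Delta_t$. If the round is not separated, (10) gives $\bar\Delta_t\ge c\Delta/K$. For large $C_5$, the right side of (15) is then at most $\bar\Delta_t/2$.

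If the round is separated, (10) gives $1/d_j\le C\sqrt{p_{t,j}}$ for $j\neq1$, and $\mu_1\le\frac43\mathrm E_tX_t$. By the inequality of arithmetic and geometric means,
$$\mathrm E_t\,\xi_t\le\frac{\bar\Delta_t}2+C\sum_{j\ne1}\frac{\mu_1}{\Delta_j}\cdot\frac{\mathrm E_tX_t}{S_t}.$$
Finally, $\sum_tX_t/S_t\le2\log(1+V_T)$, whose expectation is at most $2\log(1+\mu_1T)$. Substituting in (14),
$$\mathrm R'(T)\le\frac{\mathrm R'(T)}2+C\sum_{j\ne1}\frac{\mu_1\log(1+\mu_1T)}{\Delta_j}+C\,\frac{K^2\mu_1}\Delta .\qquad∎$$

## Appendix B: Extreme Value Theory

We use the following standard facts [6, Section 3.3].

- A Weibull-type distribution is bounded above.
- A Gumbel-type distribution has $\mathrm E[Z_+^q]<\infty$ for every $q>0$.
- A distribution is of Fréchet-type with index $\alpha$ if and only if $\bar F(\lambda x)/\bar F(x)\to\lambda^{-\alpha}$ as $x\to\infty$, for every $\lambda>0$.

In the Fréchet case, Potter's bounds [5, Theorem 1.5.6] state that for every $\delta>0$ there is an $x_0$ with
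$$\tfrac12\lambda^{-\alpha-\delta}\le\bar F(\lambda x)/\bar F(x)\le2\lambda^{-\alpha+\delta}\qquad(\lambda\ge1,\ x\ge x_0).$$

*Proof of Corollary 2.* For part 1, Theorem 1 gives $\bar F(x)\ge cx^{-2}$ for $x\geq1$, so $\mathrm E[Z_+^2]=\infty$. This excludes the Weibull and Gumbel types. Letting $x\to\infty$ and then $\lambda\to\infty$ in (1) gives $1<\beta\le\alpha\le2$.

For part 2, Potter's bounds give both inequalities in (1), with $\gamma=2$, when $1<\alpha<2$. When $\alpha=2$ they give the upper inequality, and the lower one is exactly the stated condition. Apply Theorem 1.

For part 3, take, before normalization,
$$\bar F(x)=x^{-3/2}\exp\big(\tfrac14\sin\log x\big),\qquad x\ge1 .$$
The density $\bar F(x)\big(\frac32-\frac14\cos\log x\big)/x$ is bounded. It is decreasing, because the derivative of its logarithm with respect to $\log x$ is at most $-\frac52+\frac14+\frac15$. The distribution is therefore regular. Since $\bar F(x)\asymp x^{-3/2}$, it is 2-polynomial, and hence minimax optimal.

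For $\lambda=e^\pi$, the ratio $\bar F(\lambda x)/\bar F(x)$ has no limit as $x\to\infty$. So the distribution is not of Fréchet-type, and by part 1 it lies in no domain of attraction. ∎
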